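# FERRY: Almost Free Failure Tolerance for Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning can add up model updates along a tree, as DIGEST does, or average them by Gossip. A tree is fast and cheap, but one stalled node blocks everything behind it. Gossip survives failures, but it mixes slowly. We prove that failure tolerance costs almost nothing in either time or communication. Our protocol FERRY runs on any unknown graph with $V$ nodes, in which any number of nodes and links may fail at any time. With high probability, it delivers an exact sum that includes every node still within $\Delta$ hops of the sink. For updates of $B$ bits, it takes $\Delta V^{o(1)}$ steps and sends $(B+V)V^{o(1)}$ bits per link. When $B\ge V$, both bounds are within a factor $V^{o(1)}$ of what is necessary without failures. The best earlier protocol loses a factor of almost $V$ in the product of the two, and this loss is known to be unavoidable for scalar sums. We use FERRY to obtain serverless stochastic gradient descent (SGD) with linear speed-up and an almost optimal non-convex rate, even if a different third of the network stalls in every round.

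## I. Introduction

Learning on edge devices is decentralized largely so that no single machine is indispensable. Devices lose power, links drop packets, and some nodes are simply late. A decentralized algorithm should therefore be fast, communicate little, and continue with whichever nodes remain.

Existing methods meet these goals only in part. Gossip uses every working link, but its convergence depends on a spectral gap [1]. Gholami and Seferoglu [2] observe that repeated averaging makes updates diminish as they travel. Their algorithm DIGEST instead adds each update once to a global model that moves along a tree. Its rate depends on the radius of the network rather than on a spectral gap. However, its analysis requires every node to be visited within a fixed interval, and a stream stops when a node on it stops.

Rebuilding the tree does not solve the problem, because one failure per attempt can spoil every attempt. Sending copies along several routes creates overlapping partial sums, which cannot be added. These obstacles are real: with $\Theta(V)$ failures, computing a scalar sum in almost optimal time requires almost $V$ bits at some node [3], [4]. Paying this price for each coordinate of a model would cost almost as much as flooding all updates separately.

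We show that the price can be paid once per vector instead of once per coordinate. Our contributions are as follows.

- **Design of FERRY.** Single-level FERRY sends updates along random routes at a random time. It tolerates any number of failures, but its duration is quadratic in $\Delta$.
- **Multi-level FERRY.** A recursive construction reduces the duration to $\Delta V^{o(1)}$ and the traffic to $(B+V)V^{o(1)}$ bits per link. This is our main result. The only operation applied to the updates is addition.
- **Adaptive failures.** The main result assumes that failures do not depend on the protocol's coins. For sufficiently long vectors we obtain a deterministic protocol that needs no such assumption.
- **Convergence analysis of FERRY.** We prove rates that depend on the network only through the diameter of its working majority. Stalled nodes cause no error floor for iid data. For non-iid data and non-convex losses, the floor is optimal up to a constant.

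## II. Related Work

The closest work is on fault-tolerant aggregation. Chen, Yu, Zhao and Gibbons [3] proved that crashes can increase the communication complexity of a sum exponentially. Zhao, Yu and Chen [4] determined the trade-off for zero-error protocols. If crashes affect $\phi$ links and the time allowed is $b$ times the diameter, then $\tilde\Theta(1+\phi/b)$ bits per node are necessary and sufficient. Applied to vectors, their protocol sends $\tilde O(1+\phi/b)$ vectors per node. We use the same notion of a correct sum and the same oblivious adversary. Sketches [5], [6] tolerate duplicates, but give approximate sums at a cost quadratic in the inverse relative error.

Relaying on trees is used for learning in [2], [7], [8]. Methods for unreliable links, such as [9], mix the updates of all nodes and need the whole network to stay connected over time. Gradient coding [10] tolerates stragglers by replicating training data, which we do not do.

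Several ingredients of our construction are borrowed. Aggregating over all short walks by counting them is due to Jahja and Yu [11], who treat changing links without node failures. Our probes compute Cohen's least-element lists [12]. Doubling capacities across small cuts comes from online network design [13]. Related capacity schemes and multi-scale covers are used for shortest paths under deletions [14]. We also use heavy and light tree edges [15]. To our knowledge, the resulting aggregation bound is new.

## III. Design of FERRY

### A. Preliminaries

**Network Topology.** The network is an undirected graph $G=(\mathcal V,\mathcal E)$ with nodes $1,\dots,V$. Nodes know $V$ and share a clock, but they do not know $G$. In one *step*, each node may send one message, the same on all of its links.

**Failures.** A *failure pattern* specifies the set $\mathcal A_\tau$ of directed links that deliver in step $\tau$. We require only that
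$$
\mathcal A_{\tau+1}\subseteq\mathcal A_\tau,\qquad (u,v)\in\mathcal A_{\tau+1}\ \Rightarrow\ (v,u)\in\mathcal A_\tau .
$$
Thus a link may fail at any time, and its last delivery may be one-sided. A node crashes by losing all its links. The pattern is arbitrary and unknown, but it is fixed before the protocol tosses its coins. Section III-D reduces temporary stalls to this model.

A path is *intact through step $\tau$* if both directions of each of its links are in $\mathcal A_\tau$. We will often use the following consequence of the definition.

> **(∗)** A link that delivers in either direction after step $\tau$ is intact through step $\tau$.

To *flood* an item, its owner sends it and every receiver repeats it once, until the allotted steps run out.

**Data.** Node $v$ holds $D_v$ of the $D$ samples and has local loss $f^v$. Put $p_v=D_v/D$ and $\rho=\sum_v p_v^2$. The goal is to minimize $f=\sum_v p_vf^v$ over $\mathbb R^d$.

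**Aggregation.** Node $v$ has an update $\mathbf z_v\in\mathbb R^d$. We treat addition as exact and let $B$ be the number of bits that store an update or a partial sum. A *bundle* is a pair $(S,\sum_{v\in S}\mathbf z_v)$, and the elements of $S$ are its *labels*. A bundle takes $B+V$ bits. Bundles with disjoint labels are *merged* by uniting the labels and adding the vectors.

An *instance* consists of a set $U$ of participants, a sink $s\in U$, a starting step, and an input bundle at each participant. The inputs have disjoint, possibly empty, label sets. Only participants communicate, and they know $s$ and the starting step.

Fix an integer $\lambda\ge\max\{6,\log_2V\}$. A protocol is an *$r$-aggregator* with duration $T'$ and cost $M$ if the following hold for every instance and failure pattern.

- **(a)** It always ends after $T'$ steps, and no node sends more than $M$ bits on any link.
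- **(b)** The sink always outputs the merge of some of the inputs.
- **(c)** With probability at least $1-2^{-\lambda}$, the output includes the inputs of all participants that are joined to $s$ by a path in $U$ of at most $r$ links, intact through the last step.

Both versions of FERRY consist of $2\lambda$ *attempts* with independent coins. The sink keeps a bundle called the *collection*, which starts as its own input and is finally output. A participant is *pending* if its input is nonempty and not in the collection. Participants keep their inputs, and bundles in transit are discarded when an attempt ends.

**Notation.** Appendix A lists the main symbols.

### B. Single-Level FERRY

#### 1) Overview

A node has at most $V^r$ walks of length $r$ to the sink, and failures can only remove walks. Their number therefore cannot fall by a constant factor very often. A random walk from this set, used at a random time, is likely to survive.

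#### 2) Algorithm Design

> **Algorithm 1: one attempt of single-level FERRY.**
>
> The attempt has $2r\lambda+1$ windows of $2r$ steps. The sink picks one of the first $2r\lambda$ windows uniformly. The network is silent in all other windows.
>
> 1. Set $n_s(0)=1$ and $n_v(0)=0$ for $v\ne s$. In step $j=1,\dots,r$, every node with $n_v(j-1)>0$ sends this number and the labels of the collection. Each node obtains $n_v(j)$ by adding the numbers it receives to $n_v(j-1)$.
> 2. Every pending node with $n_v(r)>0$ puts a copy of its input in transit.
> 3. For $j=r,\dots,1$, every node $v$ holding bundles in transit merges them. It passes the result to $w$ with probability $n_w(j-1)/n_v(j)$. Here $w$ ranges over $v$ and the neighbors that $v$ heard in step $j$ of line 1.
> 4. The sink merges the bundles it now holds into the collection.

### C. Multi-Level FERRY

#### 1) Overview

Algorithm 1 is slow because a route has $r$ hops that can break. We replace it by a route with far fewer, longer hops. Each long hop takes place inside a cluster, and it works as long as its endpoints remain close within that cluster.

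A single bundle can cross a cluster by flooding. If many bundles meet there, they are added by a recursive call. Making these calls one hop after another would save nothing. We schedule them so that an entire route waits for only $\lambda$ recursive calls.

#### 2) Algorithm Design

Take integers $q\ge1$ and $1\le\gamma\le V$, and set
$$
K=8\lambda,\quad r'=2Kq,\quad \beta=2K\gamma,\quad r=\beta q=\gamma r',\quad \Lambda=4\beta K^2\lambda,\quad W=8\Lambda .
$$
We build an $r$-aggregator from an $r'$-aggregator of duration $T'$.

> **Algorithm 2: one attempt of multi-level FERRY.**
>
> The attempt has $W+1$ windows, each of $2r+2r'+\lambda(T'+16\Lambda r')$ steps.
>
> 1. Every participant draws a random $K$-bit *key*. Ties are broken by identifier.
> 2. The sink picks $t^*$ uniformly from $\{1,\dots,W\}$.
> 3. Every window begins with **Probe** and **Report**. The sink then updates its **Capacities**.
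> 4. Window $t^*$ continues with **Plan** and **Transfer**. The rest of every other window is silent.

**Probe ($r'$ steps).** Each participant starts with its own identifier and key, and keeps the pair with the smallest key that it has heard. It sends its pair in the first step and after every change. Let $m_v^t(j)$ be the identifier that $v$ holds after $j$ steps of window $t$. To cap the traffic, a node that has held $K$ identifiers in a probe ignores any further ones.

The *cluster* of a node $c$ and the *profile* of a node $v$ are
$$
U_c^t=\{w: m_w^t(j)=c\text{ for some }0\le j\le r'\},\qquad
\pi_v^t=\big(m_v^t(q),m_v^t(2q),\dots,m_v^t(2Kq)\big).
$$
Every node belongs to at most $K$ clusters and knows which ones.

**Report ($r$ steps).** Every participant floods its identifier, its profile, and one label of its input if there is one. Let $X_t$ be the set of nodes whose reports reach the sink, including $s$. The labels tell the sink which of them are pending.

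**Capacities (local to the sink).** Form a bipartite graph $\Gamma_t$. Its vertices are the *waypoints* $v\in X_t$ and one *hub* $[c]$ for each node $c$. Waypoint $v$ is adjacent to hub $[c]$ when $c$ is an entry of $\pi_v^t$.

For each pending $a\in X_t$, the sink keeps a capacity $\kappa_a(v)$ on every waypoint. This capacity starts at $2^{-\lambda}$ and is reset to $2^{-\lambda}$ whenever the profile of $v$ changes. A *cut* for $a$ is a set of waypoints that meets every $a$–$s$ path in $\Gamma_t$. It may contain $a$ or $s$.

If there is no $a$–$s$ path, the sink skips $a$. Otherwise, while some cut has total capacity below 1, it doubles $\kappa_a$ on that cut. Let $\kappa_a^t$ be the result. By the max-flow min-cut theorem, there is a unit flow from $a$ to $s$ that passes at most $\kappa_a^t(v)$ through each waypoint $v$.

**Plan ($r+r'$ steps).** The sink adds these unit flows and cancels all directed cycles. Each vertex other than $s$ that carries flow picks one successor, independently and in proportion to its outgoing flow. Following successors gives a *route* from each source of the flow to $s$.

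The sink keeps the routes with at most $8\Lambda$ waypoints. They form a tree rooted at $s$, of depth below $16\Lambda$. The sink floods this tree together with the list of sources of the kept routes.

**Transfer.** Only nodes that received the plan take part. Node $v$ keeps separate bundles for its roles as waypoint $v$ and hub $[v]$. Each listed source starts its waypoint bundle with a copy of its input. All other bundles start empty.

The *rank* of a tree vertex is $\lfloor\log_2 n\rfloor$, where $n$ is the number of kept routes through it. A child is *heavy* if it has the rank of its parent, and *light* otherwise. A vertex has at most one heavy child. For $i=0,\dots,\lambda-1$, the nodes do the following.

1. *Recursive calls ($T'$ steps).* For all hubs $[c]$ of rank $i$ in parallel, run the $r'$-aggregator in $U_c^{t^*}$ with sink $c$ and fresh coins. The light children of $[c]$ input their bundles, and all other inputs are empty. Hub $[c]$ merges the output into its bundle.
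2. *Floods ($16\Lambda r'$ steps).* Go through the depths $16\Lambda,\dots,1$, spending $r'$ steps on each. Every vertex of rank $i$ at the current depth floods its bundle, unless it is a light child of a hub. The flood stays inside $U_c^{t^*}$, where $[c]$ is the hub on the edge to the parent. The parent merges the bundle if it arrives.

Finally, the sink merges the bundle of the root into the collection.

### D. Learning with FERRY

Time is now divided into *slots*. A link carries one packet of $O(B+V)$ bits per slot in each direction. One step is given enough slots to carry the longest message.

Nodes may stall and resume, and packets may be late or lost. A running node sends a packet, possibly empty, on each open link in each slot. When a packet misses its slot, the receiver *closes* the link: it neither listens nor sends on it for the rest of the round. A stalled node closes all its links. The other endpoint of a closed link closes it by the next slot, so each round follows a failure pattern as in Section III-A. All links reopen in the next round.

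Every node stores a *state*. It consists of the variables of a stochastic gradient method that runs for $N$ iterations, and a counter of completed iterations. A state with counter $N$ is *final*.

> **Algorithm 3: one round of $H$ slots.**
>
> 1. For $\Delta$ steps, nodes exchange states and keep one with the largest counter. Ties are broken by identifier.
> 2. A shared random seed selects a leader, which is $v$ with probability $p_v$. The leader floods its next query point for $\Delta$ steps.
> 3. Each node that receives the point computes the average $\mathbf g_v$ of $\lfloor H/2\rfloor$ stochastic gradients there.
> 4. Run FERRY with the leader as sink and $\mathbf z_v=p_v\mathbf g_v$. Nodes without a gradient have empty inputs. Let $S$ be the labels of the output and $p(S)=\sum_{v\in S}p_v$.
> 5. If $p(S)\ge1-\alpha$ and its state is not final, the leader performs one iteration with the gradient estimate $\sum_{v\in S}\mathbf z_v/p(S)$.
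> 6. Repeat line 1.

The parameter $\alpha$ bounds the share of the data on stalled nodes; see Assumption 5 below.

## IV. Convergence Analysis of FERRY

We write $Q$ for a factor of the form
$$
Q=\lambda^{O(1)}\,2^{O(\sqrt{\log\Delta\,\log\lambda})},
$$
where the constants may change between occurrences. If $\lambda=O(\log V)$, then $Q=V^{o(1)}$.

**Theorem IV.1 (Aggregation).** *For all integers $1\le\Delta\le V$ and $h\ge1$, FERRY with $h$ levels of recursion is a $\Delta$-aggregator with*
$$
\text{duration }\ \Delta^{1+1/h}\lambda^{O(h)}\qquad\text{and}\qquad\text{cost }\ (B+\Delta^{1/h}V)\,\lambda^{O(h)} .
$$
*In particular, there is a $\Delta$-aggregator with duration $\Delta Q$ and cost $(B+V)Q$. With packets of $O(B+V)$ bits, it takes $\Delta Q$ slots.*

The number of failures does not appear in these bounds. Even without failures, an update that starts $\Delta$ hops away needs $\Delta$ steps to arrive, and a node of degree one must send its whole update on its link.

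**Corollary IV.1.1 (Adaptive failures).** *Suppose that the nodes know $|\mathcal E|$. There is $m=O(V|\mathcal E|\log V)$ such that, for $d\ge m$, a deterministic protocol with duration $\Delta V^{o(1)}$ and cost $(B+mV)V^{o(1)}$ has the following property. Under every failure pattern, each coordinate of its output is an exact sum over a set of nodes known to the sink. This set may depend on the coordinate, but it contains every node joined to the sink by a path of at most $\Delta$ links that is intact through the last step.*

For learning we make the following assumptions.

1. **Smoothness.** Every $f^v$ has an $L$-Lipschitz gradient.
2. **Bounded variance.** Stochastic gradients are unbiased, use independent samples, and have variance at most $\sigma^2$.
3. **Bounded diversity.** $\|\nabla f^v(\mathbf x)-\nabla f(\mathbf x)\|\le\zeta$ for all $v$ and $\mathbf x$.
4. **Bounded lag.** A node that does not stall computes $n$ gradients within $n+E$ slots.
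5. **Working majority.** Each round has a set $\mathcal C$ of non-stalling nodes with $p(\mathcal C)\ge1-\alpha$, where $\alpha\le1/3$. Any two of them are joined by a path of at most $\Delta$ links that stay open during the round. The set is unknown and may change every round. Stalls and delays are independent of the coins and the samples.

**Theorem IV.2 (Learning).** *Let Assumptions 1–5 hold, and take $\lambda=\max\{6,\lceil\log_2V\rceil\}$. There is $H_0=O(\Delta Q+E)$ with the following property. Let $H\ge H_0$, $T\ge4H$ and $N=\lfloor T/(4H)\rfloor$, and run Algorithm 3 for $4N$ rounds, which take at most $T$ slots. With probability at least $1-e^{-N/2}$, every node in the last round's set $\mathcal C$ holds a final state. Conditioned on this event, and for a suitably tuned gradient method, the output $\hat{\mathbf x}$ of each such node satisfies the following bounds.*

***Non-convex:***
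$$
\mathbb E\|\nabla f(\hat{\mathbf x})\|^2=O\Big(\frac{LFH}{T}+\sigma\sqrt{\frac{\rho LF}{T}}+\alpha^2\zeta^2\Big).
$$

***Convex,** with $\alpha\zeta=0$:*
$$
\mathbb Ef(\hat{\mathbf x})-f^*=O\Big(\frac{LRH^2}{T^2}+\sigma\sqrt{\frac{\rho R}{T}}\Big).
$$

***$\mu$-strongly convex,** with $\alpha\zeta=0$:*
$$
\mathbb Ef(\hat{\mathbf x})-f^*=O\Big(F\exp\Big(-c\sqrt{\frac\mu L}\,\frac TH\Big)+\frac{\rho\sigma^2}{\mu T}\Big).
$$

*Here $F=f(\mathbf x_0)-f^*$, $R=\|\mathbf x_0-\mathbf x^*\|^2$, and $c>0$ is an absolute constant.*

For balanced iid data, $\rho=1/V$ and $\zeta=0$. The non-convex rate then has linear speed-up when $H=O(\sqrt{T/V})$. For $E=O(\Delta)$ and $H=H_0$, it is within a factor $Q$ of the worst-case lower bound for zero-respecting algorithms on failure-free networks of diameter $\Delta$ [16].

The term $\alpha^2\zeta^2$ is necessary. Suppose that nodes of total weight $\alpha$ never speak. Give them the loss $Lx^2/2\pm\zeta x$, with a common sign, and give the others the loss $Lx^2/2$. The other nodes cannot learn the sign. Since $f'(x)=Lx\pm\alpha\zeta$, one of the two signs gives $\mathbb E f'(\hat x)^2\ge\alpha^2\zeta^2$.

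**Sketch of Proof of Theorem IV.1.** Lemma IV.3 starts the recursion. Lemma IV.4 shows that profiles rarely change, and that an unchanged profile certifies a working path inside a cluster. Lemma IV.5 shows that little flow passes through the profiles that do change. Lemma IV.6 combines these facts. Complete proofs are in Appendix B.

**Lemma IV.3.** *Single-level FERRY is an $r$-aggregator with duration $O(r^2\lambda^2)$ and cost $O(r\lambda(B+V+r\lambda))$.*

**Lemma IV.4 (Probes).** *In Algorithm 2 there is an event $\mathcal G$, determined by the keys and of probability at least $7/8$, on which the following hold.*

1. *Each node's profile changes fewer than $2K^2$ times during the attempt.*
2. *If $u$ and $v$ are joined by a path in $U$ of at most $q$ links, intact through the probe of window $t$, then $\pi_u^t$ and $\pi_v^t$ have a common entry.*
3. *If $\pi_v^t=\pi_v^{t+1}$ and $c$ is an entry of this profile, then $v$ and $c$ are joined by a path in $U_c^t$ of at most $r'$ links, intact through window $t$.*

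Call a waypoint $v\in X_t$ *stable at $t$* if $v\in X_{t+1}$ and $\pi_v^{t+1}=\pi_v^t$. Otherwise call it *unstable at $t$*.

**Lemma IV.5 (Capacities).** *On $\mathcal G$, no pending node is skipped. For each $a$ that is pending at the start of the attempt,*
$$
\sum_{t\le W:\ a\in X_t}\ \ \sum_{v\text{ unstable at }t}\kappa_a^t(v)\le\Lambda,
\qquad\text{and}\qquad
\sum_{v\in X_t}\kappa_a^t(v)\le\Lambda\ \text{ whenever }a\in X_t .
$$

**Lemma IV.6 (Recursion).** *Given an $r'$-aggregator with duration $T'$ and cost $M'$, multi-level FERRY is an $r$-aggregator with duration $O(\gamma\lambda^6T'+\gamma\lambda^{10}r)$ and cost $O(\lambda^3(M'+B)+\gamma\lambda^7V)$.*

## V. Evaluation of FERRY

Our evaluation is analytical. The table compares worst-case guarantees for one exact aggregation with $B\ge V$ and $\phi$ failed links. It assumes that the sink's component has diameter $O(\Delta)$ throughout, and it omits polylogarithmic factors.

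| Method | Steps | Vectors per link |
|---|---|---|
| Tree, no failures allowed | $\Delta$ | $1$ |
| Tree, rebuilt after failures | $(1+\phi)\Delta$ | $1+\phi$ |
| Flooding every update | $\Delta$ | $V$ |
| Zhao, Yu and Chen [4], parameter $b$ | $b\Delta$ | $1+\phi/b$ |
| Single-level FERRY | $\Delta^2$ | $\Delta$ |
| Multi-level FERRY | $\Delta V^{o(1)}$ | $V^{o(1)}$ |

When $\phi=\Theta(V)$, every earlier fault-tolerant method in the table loses a factor $\Omega(V)$ in the product of the two columns. FERRY loses $V^{o(1)}$. Its constants are large and have not been optimized, and we make no claim about its practical performance.

## VI. Conclusion

Model updates can be summed under any number of failures at almost the speed and cost of a failure-free tree. As a result, a decentralized learning algorithm can run at the pace of its working majority without relying on any particular node.

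Three questions remain open. The first is whether $Q$ can be made polylogarithmic. The second is whether links with very different delays can be handled as efficiently. The third is whether the guarantee can be extended to nodes that are connected only through links that fail and recover within a round.

## Appendix

### A. Notation Table

| Symbol | Meaning |
|---|---|
| $V,\ B$ | Number of nodes; bits per vector |
| $\Delta$ | Hop distance within which delivery is guaranteed |
| $2^{-\lambda}$ | Failure probability of an aggregator |
| $r,\ r',\ \gamma$ | Radius of a level; radius of the level below; their ratio |
| $q,\ \beta$ | Length and number of the pieces into which a path of $r$ links is cut |
| $K$ | Key length, and limit on the number of clusters per node |
| $U_c^t,\ \pi_v^t$ | Cluster of $c$ and profile of $v$ in window $t$ |
| $X_t$ | Nodes whose reports reach the sink in window $t$ |
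| $\Lambda,\ W$ | Capacity budget; number of candidate windows |
| $H,\ T$ | Round length and total time, in slots |

### B. Proof of Theorem IV.1

Fix an instance and a failure pattern. A *walk* may stay in place or move along a link at each step, and it remains in $U$. Within an attempt, "pending" refers to the start of that attempt.

**Proof of Lemma IV.3.** Property (a) follows from the schedule and from $n_v(j)\le V^r$. Only pending inputs are put in transit, and each bundle has one addressee. This gives (b).

For (c), let $v$ be pending and joined to $s$ by a path as in (c). Let $\mathcal W_t$ be the set of walks $s=w_0,\dots,w_r=v$ in which every move $w_{j-1}\to w_j$ would be delivered in step $j$ of window $t$. These sets depend only on the pattern, and
$$
\mathcal W_{t+1}\subseteq\mathcal W_t,\qquad 1\le|\mathcal W_t|\le V^r .
$$

Suppose that window $t$ is chosen. Then $n_v(r)=|\mathcal W_t|$. Imagine all the choices in line 3 made in advance. Their probabilities telescope, so the intended trajectory of $v$'s input is the reverse of a uniformly random walk in $\mathcal W_t$. If this walk lies in $\mathcal W_{t+1}$, it is intact through window $t$ by (∗), and the input arrives.

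Using $1-y\le\ln(1/y)$, the attempt misses $v$ with probability at most
$$
\frac1{2r\lambda}\sum_{t=1}^{2r\lambda}\ln\frac{|\mathcal W_t|}{|\mathcal W_{t+1}|}\le\frac{r\ln V}{2r\lambda}\le\frac12 .
$$
After $2\lambda$ attempts, a union bound over the nodes gives a failure probability of at most $V2^{-2\lambda}\le2^{-\lambda}$. ∎

**Proof of Lemma IV.4.** Let $\mathcal R_v^t(j)$ be the set of nodes from which some walk of length $j$ leads to $v$, with each move delivered in the corresponding step of window $t$. These sets do not depend on the keys. They grow with $j$ and shrink with $t$. If the cap on identifiers is ignored, $m_v^t(j)$ is the node with the smallest key in $\mathcal R_v^t(j)$.

Consider any fixed nested family of sets of nodes, and list the nodes in the order in which they enter it. Given that the keys are distinct, their relative order is uniform. The number of different minimizers in the family is at most the number $Y$ of left-to-right minima in the list. The $i$th node is such a minimum with probability $1/i$, independently of the others. Hence
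$$
\mathbb E\,2^Y\le\prod_{i=1}^V\Big(1+\frac1i\Big)=V+1,\qquad\text{so}\qquad \Pr[Y>K]\le V2^{-K}.
$$

Let $\mathcal G$ be the event that the keys are distinct and that each of the following families has at most $K$ minimizers:

- $\{\mathcal R_v^t(j)\}_{0\le j\le r'}$, for every $v$ and $t$;
- $\{\mathcal R_v^t(iq)\}_{1\le t\le W+1}$, for every $v$ and $1\le i\le2K$.

We have $W=2^{15}\gamma\lambda^4$, $\gamma\le V\le2^\lambda$ and $\lambda\ge6$. Therefore
$$
\Pr[\mathcal G^c]\le V^2(W+2K+2)2^{-K}\le2^{16}\lambda^42^{-5\lambda}\le\tfrac18 .
$$
On $\mathcal G$, the cap has no effect. We now check the three claims.

*Claim 1.* The key of each of the $2K$ entries of a profile is nondecreasing in $t$. So each entry changes at most $K-1$ times.

*Claim 2.* The $K+1$ nodes $m_u^t(0),m_u^t(2q),\dots,m_u^t(2Kq)$ have nonincreasing keys and take at most $K$ values. Thus $m_u^t(2iq)=m_u^t((2i+2)q)=c$ for some $i<K$. The intact path gives
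$$
\mathcal R_u^t(2iq)\subseteq\mathcal R_v^t((2i+1)q)\subseteq\mathcal R_u^t((2i+2)q).
$$
Hence $m_v^t((2i+1)q)=c$, and $c$ is an entry of both profiles.

*Claim 3.* Let $m_v^t(j)=m_v^{t+1}(j)=c$. There is a walk $c=w_0,\dots,w_j=v$ whose moves are delivered in window $t+1$. By (∗), it is intact through window $t$. For each $i$ it follows that
$$
c\in\mathcal R_{w_i}^t(i)\subseteq\mathcal R_v^t(j).
$$
Node $c$ has the smallest key in the larger set, so $m_{w_i}^t(i)=c$. Thus the whole walk lies in $U_c^t$. ∎

**Proof of Lemma IV.5.** The sets $X_t$ depend only on the pattern and shrink with $t$. If $a\notin X_1$, there is nothing to prove. Otherwise, let $t_a$ be the last window with $a\in X_{t_a}$.

Consider the path taken by the report of $a$ in window $t_a$. It has at most $r=\beta q$ links, and by (∗) it is intact through the probe of that window. All its nodes lie in $X_{t_a}$, because their own reports can use the same links earlier.

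Choose nodes $a=v_0,\dots,v_\ell=s$ on this path, with $\ell\le\beta$ and consecutive nodes at most $q$ links apart. By Claim 2 of Lemma IV.4, consecutive nodes share a hub in every window $t\le t_a$. Hence $a$ is not skipped, and every cut for $a$ contains some $v_i$.

Call a maximal run of windows in which a node is a waypoint with a constant profile a *lifetime* of that node. Each node has at most $2K^2$ lifetimes. During a lifetime, its capacity starts at $2^{-\lambda}$ and is doubled only while it is below 1. So it is doubled at most $\lambda$ times.

Every doubling of a cut doubles the capacity of some $v_i$. There are therefore at most $2K^2\lambda(\beta+1)$ such operations, and each adds less than 1 to the total capacity. The initial capacities of all lifetimes add up to at most $2K^2V2^{-\lambda}\le2K^2$. The final capacities of all lifetimes thus add up to at most
$$
2K^2\lambda(\beta+1)+2K^2\le\Lambda .
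$$
This gives the second bound of the lemma. A waypoint is unstable only in the last window of a lifetime, which gives the first. ∎

**Proof of Lemma IV.6.**

*Property (b).* Only pending inputs enter the tree. Each tree vertex offers its bundle once, and only its parent merges it. A recursive call returns the merge of some of its inputs. Thus no input is split or counted twice.

*Property (a).* We have $W=O(\gamma\lambda^4)$ and $\Lambda r'=O(\lambda^4r)$. The duration is therefore
$$
2\lambda(W+1)\big(2r+2r'+\lambda T'+16\lambda\Lambda r'\big)=O(\gamma\lambda^6T'+\gamma\lambda^{10}r).
$$

The probe and the reports cost a node $O(V\lambda^2)$ bits per window. The plan costs $O(V\lambda)$ bits. During a whole attempt, the cluster of a hub carries at most one recursive call and two floods: one from the hub and one from its heavy child. If $c$ missed the plan, the call in its cluster behaves as one whose sink has lost all its links, so the cost bound $M'$ still applies.

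A node lies in at most $K$ clusters. Tagging messages by cluster multiplies their length by at most $O(\lambda)$. Summing over $2\lambda$ attempts gives the stated cost.

*Delivery along a stable route.* Assume $\mathcal G$, and consider a kept route whose waypoints are all stable at $t^*$. Let waypoint $v$ and hub $[c]$ be consecutive on it, in either order.

Since $v\in X_{t^*+1}$, fact (∗) gives a path of at most $r$ links from $s$ to $v$ that is intact through window $t^*$. Claim 3 of Lemma IV.4 gives such a path of at most $r'$ links from $v$ to $c$ inside $U_c^{t^*}$. Every node on the second path is within $r+r'$ intact links of $s$, so it receives the plan and takes part.

A flood between $v$ and $c$ therefore succeeds. A recursive call delivers the bundle of $v$ with probability at least $1-2^{-\lambda}$, because its participants and inputs are fixed before its coins are tossed.

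The schedule respects the order of the route. A light child's bundle is complete before the stage of its parent's rank. A heavy child floods before its parent's depth is reached. A hub's recursive call precedes its own flood.

Ranks lie in $\{0,\dots,\lambda-1\}$, never decrease along a route, and increase after each light child. So the route uses at most $\lambda$ recursive calls. Its source is delivered except with probability at most $\lambda2^{-\lambda}\le1/8$.

*One attempt.* Let $P$ be the set of pending nodes in $X_1$. Condition on keys in $\mathcal G$ and on $t^*=t$. Let $y(x)$ be the amount of the acyclic flow that passes through vertex $x$, including any that starts there.

The expected number of routes through $x$ equals $y(x)$. This follows by induction in topological order, since the choice made at a vertex is independent of which routes reach it. For a waypoint $v$ we also have
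$$
y(v)\le\sum_{a\in P\cap X_t}\kappa_a^t(v).
$$

Neither the capacities nor stability depend on $t^*$. Averaging over $t^*$ and applying the first bound of Lemma IV.5, the expected number of routes with an unstable waypoint is at most $|P|\Lambda/W=|P|/8$. By the second bound, the routes have at most $|P|\Lambda$ waypoints in total, in expectation. So the expected number of routes with more than $8\Lambda$ waypoints is at most $|P|/8$.

Failed recursive calls and the event $\mathcal G^c$ each lose at most another $|P|/8$ sources in expectation. Hence the expected number of nodes in $X_{t^*}$ that are still pending after the attempt is at most $|P|/2$.

*Property (c).* Let $Z_j$ be the number of nodes in the set $X_{W+1}$ of attempt $j$ that are still pending after it, and let $Z_0=V$. The sets $X_t$ shrink across attempts as well as within them. Therefore $\mathbb EZ_{j+1}\le\mathbb EZ_j/2$, and
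$$
\Pr[Z_{2\lambda}>0]\le V2^{-2\lambda}\le2^{-\lambda}.
$$
Every participant covered by (c) belongs to all the sets $X_t$. This proves (c). ∎

**Completion of the proof.** Let $\gamma=\lceil\Delta^{1/h}\rceil$ and $r_i=2K\gamma^i$. Level 0 is single-level FERRY with radius $r_0$. Level $i\ge1$ is multi-level FERRY with $q=\gamma^{i-1}$, built on level $i-1$. Let $T_i$ and $M_i$ be the duration and cost of level $i$.

Lemma IV.3 gives $T_0/r_0=O(\lambda^3)$ and $M_0=O(\lambda^4(B+V))$. Since $r_i=\gamma r_{i-1}$, Lemma IV.6 gives, for an absolute constant $C$,
$$
\frac{T_i}{r_i}\le C\lambda^6\frac{T_{i-1}}{r_{i-1}}+C\gamma\lambda^{10},
\qquad
M_i\le C\lambda^3(M_{i-1}+B)+C\gamma\lambda^7V .
$$
In both recurrences, $\gamma$ appears only in the additive term. It follows that
$$
T_h\le r_h\gamma\lambda^{O(h)},\qquad M_h\le(B+\gamma V)\lambda^{O(h)} .
$$
We have $\gamma\le2\Delta^{1/h}$ and $\Delta\le r_h\le16\lambda2^h\Delta$, which proves the first statement.

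For the second, take $h=\max\{1,\lceil\sqrt{\log\Delta/\log\lambda}\,\rceil\}$. No message is longer than $M_h$, so one step fits in $\lceil M_h/(B+V)\rceil\le Q$ slots. This proves the third. ∎

### C. Proof of Corollary IV.1.1

Use Theorem IV.1 with $\lambda=\lceil\log_2V\rceil+6$. Let $\bar T$ be its duration plus $\Delta$, and set
$$
m=V\big(2|\mathcal E|\lceil\log_2(\bar T+1)\rceil+1\big).
$$
Split the coordinates into $m$ blocks of at most $2B/m$ bits. Run independent copies of FERRY on the blocks in parallel. Then let all nodes flood their identifiers for $\Delta$ steps.

Call a copy *defective* if it omits a node whose identifier reaches the sink in this flood. For a fixed pattern, (∗) and property (c) show that each copy is defective with probability at most $2^{-\lambda}$, independently of the others. The probability that $m/V$ or more copies are defective is at most
$$
\binom m{m/V}2^{-\lambda m/V}\le(eV2^{-\lambda})^{m/V}\le2^{-m/V}<(\bar T+1)^{-2|\mathcal E|}.
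$$

A pattern on $\bar T$ steps is determined by the last step in which each directed link delivers. There are thus at most $(\bar T+1)^{2|\mathcal E|}$ patterns on a given graph. There are also at most $V^{2|\mathcal E|}$ graphs with $|\mathcal E|$ links. Increasing $m$ by $2V|\mathcal E|\lceil\log_2V\rceil$ lets the union bound cover these as well, and $m$ remains $O(V|\mathcal E|\log V)$. Hence some fixed choice of coins leaves fewer than $m/V$ defective copies for every graph and every pattern. Use these coins.

The sink now floods the list of defective blocks for $\Delta$ steps. Each node that receives it floods its own entries in those blocks for $\Delta$ steps, and the sink adds the entries that arrive. These entries take at most $V\cdot(m/V)\cdot(2B/m)=2B$ bits in total. The $m$ copies together cost $(B+mV)Q$ bits. ∎

### D. Proof of Theorem IV.2

Lines 1, 2, 4 and 6 of Algorithm 3 take $A\le\Delta Q$ slots in total. A round therefore fits in $H$ slots when $H\ge H_0:=2(A+E)$.

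**Progress.** Let $\mathcal C_j$ be the working majority of round $j$. Let $N_j$ be the smallest counter in $\mathcal C_j$ after that round, with $N_0=0$. Consecutive majorities intersect. Hence, after line 1 of round $j+1$, all counters in $\mathcal C_{j+1}$ are at least $N_j$.

Given the past, with probability at least $\frac23(1-2^{-\lambda})>\frac12$ the leader lies in $\mathcal C_{j+1}$ and FERRY returns $S\supseteq\mathcal C_{j+1}$. In that case $N_{j+1}\ge\min\{N,N_j+1\}$. Hoeffding's inequality for the dominated binomial variable gives $\Pr[N_{4N}<N]\le e^{-N/2}$.

**Gradient estimates.** Condition on all coins, stalls and delays. No routing or selection decision depends on the samples. So the $N$ rounds that produced a given final state, and their sets $S$, are now fixed.

In each of these rounds the estimate $\mathbf g$ uses fresh samples. Let $\bar{\mathbf g}$ be its conditional mean. Since $\sum_vp_v(\nabla f^v-\nabla f)=0$,
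$$
\|\bar{\mathbf g}-\nabla f\|=\frac1{p(S)}\Big\|\sum_{v\notin S}p_v(\nabla f^v-\nabla f)\Big\|\le\frac32\alpha\zeta .
$$
The conditional variance of $\mathbf g$ is at most
$$
\frac{\rho\sigma^2}{p(S)^2\lfloor H/2\rfloor}\le\frac{3\rho\sigma^2}{\lfloor H/2\rfloor}=:\nu^2 .
$$
Note that $N\ge T/(8H)$ and $\nu^2/N=O(\rho\sigma^2/T)$.

**Non-convex case.** Use SGD with step size $\eta\le1/L$. Smoothness gives
$$
\mathbb Ef(\mathbf x-\eta\mathbf g)\le f(\mathbf x)-\frac\eta2\|\nabla f(\mathbf x)\|^2+\frac\eta2\|\bar{\mathbf g}-\nabla f(\mathbf x)\|^2+\frac{L\eta^2\nu^2}2 .
$$
Let $\hat{\mathbf x}$ be one of the $N$ query points, with its index drawn uniformly in advance and not conditioned on. Summing over the iterations gives
$$
\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le\frac{2F}{\eta N}+L\eta\nu^2+\frac94\alpha^2\zeta^2 .
$$
The choice $\eta=\min\{1/L,\sqrt{F/(LN\nu^2)}\}$ yields the stated rate.

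**Convex cases.** If $\alpha\zeta=0$, the estimates are unbiased. We use two results of Ghadimi and Lan [17] for an $L$-smooth objective and $N$ conditionally unbiased gradients of variance at most $\nu^2$.

- For convex $f$, their accelerated method has expected error $O(LR/N^2+\nu\sqrt{R/N})$.
- For $\mu$-strongly convex $f$, its multistage version has expected error $O(Fe^{-c'N\sqrt{\mu/L}}+\nu^2/(\mu N))$, where $c'>0$ is an absolute constant.

Both methods store $O(1)$ vectors. Substituting the bounds on $N$ and $\nu^2/N$ completes the proof. ∎
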